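# Continuous Priors with a Product Likelihood for the Proportional Hazards Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Ghosh (2018) obtained a marginal likelihood for the Cox model with one factor for each spacing of the data. Their prior selects continuous distributions, but it is built from the observations. We characterize all fixed priors on continuous distributions whose marginal likelihood is such a product of positive factors. We then study their posteriors, assuming bounded covariates, a compact parameter set, independent censoring on a finite interval and a positive continuous true hazard. If the prior selects absolutely continuous distributions, the posterior of the baseline has a limit that does not depend on the true distribution. If it selects singular distributions, and its factors increase no faster than a fixed power of the spacing, the posterior hazard given the regression coefficient is asymptotically at least twice the Breslow estimate. The growth restriction cannot be removed. We construct a singular continuous prior with a product likelihood that is consistent and, when the information is nonsingular, satisfies the Bernstein–von Mises theorem for the regression coefficient.

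*Key words:* Spacings; Cox model; Posterior consistency; Subordinator; Bernstein–von Mises theorem

## 1 Introduction

In the proportional hazards model of Cox (1972), a subject with covariate vector $x$ has survival function

$$S(t\mid x)=\exp\{-e^{x^T\beta}\Lambda(t)\},\tag{1.1}$$

where $\Lambda$ is the baseline cumulative hazard. Suppose for the moment that there is no censoring. Label the subjects so that their failure times satisfy $0=t_0<t_1<\dots<t_n$, and write $\alpha_k=e^{x_k^T\beta}$ and $R_k=\sum_{j\ge k}\alpha_j$. The partial likelihood is $PL_n(\beta)=\prod_k\alpha_k/R_k$, and the times enter it only through their ranks.

Huang and Ghosh (2018) looked for a Bayesian alternative that treats the baseline as continuous, uses the spacings, and remains explicit. Following Muliere and Walker (1997), they cut a Polya tree at the observed times. The resulting likelihood has the form

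$$\prod_{k=1}^n\alpha_k\,\varphi_{n,k}(R_k;t_{k-1},t_k).\tag{1.2}$$

A tree cut at the data is not a prior in the ordinary sense. Neath (2003) notes this objection, and Ma and Bruni (2024) address data-dependent trees through a partial likelihood. We ask whether a fixed prior on continuous distributions can produce (1.2), and whether its posterior can be trusted.

A simple example shows what can happen. Let $\Lambda$ be, under the prior, the running maximum of a Brownian motion. This function is continuous, and (1.2) holds with factors in closed form. Now consider a large randomized trial with equal arms and no treatment effect. We shall see that the posterior of the hazard ratio converges to $1/3$, if that value is in the parameter set.

The classical tractable priors are neutral to the right (Doksum, 1974). They include the gamma process of Kalbfleisch (1978) and the beta process of Hjort (1990). Their likelihoods are products similar to (1.2), and Dempsey and McCullagh (2017) characterize the corresponding survival processes by a Markov property in calendar time. Kim and Lee (2001) showed that some of these priors are inconsistent, while Kim (2006) proved the Bernstein–von Mises theorem for a large subclass. The random part of all these priors is discrete. For continuous priors, Bernstein–von Mises theorems were proved by Castillo (2012) and Ning and Castillo (2024) under smoothness conditions, but their priors do not give (1.2).

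Our characterization is a Markov property of the inverse of $\Lambda$. Its closest precedent is the description of the doubly stochastic Poisson processes that are renewal processes, due to Kingman (1964) and Grandell (1976). Inverse subordinators and two-valued intensities both appear there, and Theorem 1 is a survival version that does not require stationarity. Priors defined through quantile functions have also been studied, for example by Hjort and Walker (2009). Our main results, Theorems 2 to 4, concern the posterior, and to our knowledge they are new.

Section 2 characterizes the priors. Section 3 gives the likelihood under censoring, the two inconsistency theorems and the construction of a valid prior. Section 4 treats the Brownian example and the Polya tree likelihood, and Section 5 contains a discussion. Proofs are in the Appendix.

## 2 Product Priors

Throughout, $\Pi$ is a prior on continuous nondecreasing functions $\Lambda$ with $\Lambda(0)=0$ and $\Lambda(\infty)=\infty$. We identify $\Lambda$ with its Stieltjes measure. On the event that $n$ subjects fail in the order $1,\dots,n$, the marginal law of their failure times is $\alpha_1\cdots\alpha_nM_n(R;dt)$, where

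$$M_n(R;dt)=E\prod_{k=1}^n e^{-R_k\{\Lambda(t_k)-\Lambda(t_{k-1})\}}\Lambda(dt_k),\qquad t_1<\dots<t_n.\tag{2.1}$$

We call $\Pi$ a *product prior* if there are positive finite functions $\varphi_{n,k}$ such that $M_n(R;\cdot)$ has Lebesgue density $\prod_k\varphi_{n,k}(R_k;t_{k-1},t_k)$, for every $n$ and all $R_1>\dots>R_n>0$. Positivity ensures that the posterior is determined at almost every data set. If the factors depend on the times only through $t_k-t_{k-1}$, we call $\Pi$ a *spacing prior*.

Let $X_\ell=\inf\{t:\Lambda(t)>\ell\}$. This process is right-continuous and strictly increasing, and it maps Lebesgue measure to $\Lambda$. Let $\xi$ be an independent standard exponential variable. For $s>0$, let $P_s$ be the conditional law of $(X_{\xi+\ell})_{\ell\ge0}$ given $X_\xi=s$. Let $P_0$ be the law of $X$ itself. We say that $X$ is *Markov* if, for almost every $a>0$, the conditional law of $(X_{a+\ell})_{\ell\ge0}$ given $(X_\ell)_{\ell\le a}$ is $P_{X_a}$.

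**Theorem 1:**

(a) $\Pi$ is a product prior if and only if $X$ is Markov and, for $q>0$, for $s=0$ and for almost every $s>0$, the measure $\int_0^\infty e^{-q\ell}P_s(X_\ell\in\cdot)\,d\ell$ has a positive density $u_q(s,\cdot)$ on $(s,\infty)$. In that case, for all positive $R_1,\dots,R_n$, the density of $M_n(R;\cdot)$ is

$$\prod_{k=1}^n u_{R_k}(t_{k-1},t_k).\tag{2.2}$$

(b) A product prior is a spacing prior if and only if $X-X_0$ is a subordinator independent of $X_0$.

(c) For every product prior there is a nonrandom measurable function $h:(0,\infty)\to(0,\infty]$ such that, almost surely, $\Lambda'(t)=h(t)$ for $\Lambda$-almost every $t$. Hence the singular part of $\Lambda$ is its restriction to the fixed set $Z=\{h=\infty\}$. The density of the absolutely continuous part equals $0$ or $h(t)$ at almost every $t$.

Let $\tau$ be the end of the study. We call a product prior *regular* if there is $\kappa\ge0$ such that each $u_q$ has a version satisfying

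$$u_q(s',t')\le\Big(\frac{t'-s'}{t-s}\Big)^{\kappa}u_q(s,t),\qquad 0<s'\le s<t\le t'\le\tau.\tag{2.3}$$

This holds with $\kappa=0$ whenever lengthening a spacing does not increase its factor.

**Remark:** Familiar subordinators give regular spacing priors. For a subordinator started at $0$ with Laplace exponent $\Phi$, write $u_q(t-s)$ for $u_q(s,t)$. The Laplace transform of $u_q$ is $1/(q+\Phi)$. If the Lévy measure is infinite and has a completely monotone density, then $1/(q+\Phi)$ is a Stieltjes function vanishing at infinity (Schilling, Song and Vondraček, 2012, Theorem 7.3). Hence $u_q$ is completely monotone, and in particular positive and decreasing. This covers the gamma, stable and inverse Gaussian subordinators.

## 3 Cox Proportional Hazards Model Under a Product Prior

### 3.1 Marginal Likelihood Function for β

The data are $(Y_i,\delta_i,x_i)$, $i=1,\dots,n$, where $Y_i=\min(T_i,C_i)\le\tau$ and $\delta_i=1\{T_i\le C_i\}$. Now $t_1<\dots<t_d$ denote the observed failure times, and we call the intervals $(t_{k-1},t_k]$ *gaps*. Put

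$$R(t,\beta)=\sum_i e^{x_i^T\beta}1\{Y_i\ge t\},\qquad R'(t,\beta)=\nabla_\beta R(t,\beta).$$

Stop a path with law $P_s$ at a time $\ell$ chosen by Lebesgue measure, and disintegrate with respect to the end point $t=X_\ell$. This gives a measure $Q_{s,t}$ on the restrictions of $\Lambda$ to $(s,t]$. With $\Delta=\Lambda(t)-\Lambda(s)$, it satisfies $\int e^{-q\Delta}dQ_{s,t}=u_q(s,t)$ for almost every $(s,t)$.

Substitute $t_k=X_{a_k}$ in the likelihood and apply the Markov property at $a_d,\dots,a_1$. The marginal likelihood becomes

$$L_n(\beta)=\prod_i e^{\delta_ix_i^T\beta}\;\prod_{k=1}^d\int e^{-\int_{t_{k-1}}^{t_k}R\,d\Lambda}\,dQ_{t_{k-1},t_k}\;\cdot\;E_{t_d}\,e^{-\int_{t_d}^{\tau}R\,d\Lambda}.\tag{3.1}$$

The same calculation shows that, given $\beta$ and the data, the restrictions of $\Lambda$ to the gaps and to $(t_d,\tau]$ are independent. Their laws are the normalized measures in (3.1). A gap without censoring contributes $u_{R(t_k,\beta)}(t_{k-1},t_k)$. Differentiation gives

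$$\nabla\log L_n(\beta)=\sum_i\delta_ix_i-E\Big[\int_0^\tau R'(t,\beta)\,\Lambda(dt)\Bigm|\beta,\text{data}\Big].\tag{3.2}$$

All asymptotic results use the following assumption.

**Condition A.** The triples $(T_i,C_i,x_i)$ are independent and identically distributed, and $x$ is bounded. Given $x$, the time $T$ follows (1.1) with parameter $(\beta_0,\Lambda_0)$ and is independent of $C$. We have $C\le\tau$ and $\Pr(C=\tau)>0$. The hazard $\lambda_0=\Lambda_0'$ is continuous and positive on $[0,\tau]$. Under the prior, $\beta$ is independent of $\Lambda$ and has a continuous positive density on a compact convex set $\Theta$, with $\beta_0$ in its interior.

Define $r=E(R)/n$, $r'=E(R')/n$, and

$$N(dt)=r(t,\beta_0)\lambda_0(t)\,dt,\qquad \Lambda_\beta(dt)=\frac{N(dt)}{r(t,\beta)}.$$

Thus $N$ is the subdistribution of an observed failure time. The measure $\Lambda_\beta$ is the limit of the Breslow estimator at $\beta$, and it equals the true baseline when $\beta=\beta_0$. We call the posterior *consistent* if, for each $t\le\tau$, the posterior law of $(\beta,\Lambda(t))$ converges in probability to the point mass at $(\beta_0,\Lambda_0(t))$.

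### 3.2 Absolutely Continuous Priors

Absolute continuity was the reason for choosing Polya trees in Huang and Ghosh (2018). A fixed product prior with that property cannot learn the baseline.

**Theorem 2:** Assume Condition A. Let $\Pi$ be a product prior under which $\Lambda$ is almost surely absolutely continuous on $[0,\tau]$. Put $H(t)=\int_0^t h(y)\,dy\in[0,\infty]$, which depends only on $\Pi$. For each $t\le\tau$, the posterior law of $\Lambda(t)$ converges in probability to the point mass at $H(t)$. If $H(\tau)<\infty$, the posterior of $\beta$ concentrates on the set of maximizers over $\Theta$ of

$$E\{\delta x^T\beta-e^{x^T\beta}H(Y)\}.\tag{3.3}$$

Regularity is not assumed here. When $H(\tau)<\infty$, the true $\beta_0$ maximizes (3.3) only if $E[xe^{x^T\beta_0}\{H(Y)-\Lambda_0(Y)\}]=0$.

### 3.3 Effect of a Singular Component

A singular hazard measure piles up on both sides of each failure. The Markov property makes the two sides independent, and under (2.3) each side receives the mass $1/R$ that the Breslow estimator gives to the failure as a whole. The next theorem makes the resulting lower bound precise.

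**Theorem 3:** Assume Condition A, and let $\Pi$ be a regular product prior. For every interval $J\subset[0,\tau]$ and every $\epsilon>0$,

$$\sup_{\beta\in\Theta}\Pi\big\{\Lambda(J)<2\Lambda_\beta(J\cap Z)-\epsilon\bigm|\beta,\text{data}\big\}\to0\quad\text{in probability}.\tag{3.4}$$

If $\Lambda$ is almost surely singular, $J\cap Z$ may be replaced by $J$.

**Corollary 1:** Let $\Pi$ be a product prior that is regular, or almost surely absolutely continuous on $[0,\tau]$. Among the baselines on $[0,\tau]$ allowed by Condition A, there is at most one at which the posterior is consistent.

The error also reaches the regression coefficient.

**Corollary 2:** Assume Condition A with a scalar covariate $x\ge0$ and $E(\delta x)>0$. Let $\Pi$ be a regular product prior that is almost surely singular. Put $\bar x=r'/r$ and

$$U(\beta)=\int_0^\tau\{\bar x(t,\beta_0)-2\bar x(t,\beta)\}\,N(dt).$$

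If $b\in\Theta$ and $U(b)<0$, then $\Pi(\beta>b+\epsilon\mid\text{data})\to0$ in probability for every $\epsilon>0$. There is always such a $b$ below $\beta_0$.

For example, let $x$ be $0$ or $1$ with equal probabilities, let $\beta_0=0$, and let censoring be independent of $x$. Then $\bar x(t,\beta)=e^\beta/(1+e^\beta)$, so $U(\beta)<0$ exactly when $e^\beta>1/3$. If $-\log3\in\Theta$, every prior in Corollary 2 concludes in the limit that an ineffective treatment reduces the hazard by at least two thirds.

### 3.4 A Spacing Prior with the Bernstein–von Mises Property

Corollary 1 suggests that continuity, a product likelihood and consistency might be incompatible altogether. They are not. Let $\hat\beta$ maximize the partial likelihood, and let $\mathcal I$ be the limit of $-n^{-1}\nabla^2\log PL_n(\beta_0)$.

**Theorem 4:** There is a spacing prior on continuous cumulative hazards, depending on neither $n$ nor the data, with the following properties. Whenever Condition A holds and $\mathcal I$ is nonsingular:

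(a) $\sup_{\beta\in\Theta}\|\nabla\log L_n(\beta)-\nabla\log PL_n(\beta)\|=O_P(\log n)$;

(b) the total variation distance between the posterior of $\beta$ and the normal law with mean $\hat\beta$ and covariance $(n\mathcal I)^{-1}$ tends to zero in probability;

(c) the posterior of $(\beta,\Lambda)$ is consistent.

By Corollary 1, such a prior can be neither absolutely continuous nor regular. Ours is the inverse of a subordinator for which $u_q(s)$ is very nearly a function of $s$ times $1/q$, outside a small set of spacings. The factor $1/q$ is the one in the partial likelihood.

## 4 Two Examples

First let $\Lambda$ be the running maximum of a standard Brownian motion. Then $X_\ell$ is the first passage time above $\ell$, and

$$u_q(s)=\int_0^\infty\frac{\ell\,e^{-q\ell-\ell^2/(2s)}}{\sqrt{2\pi s^3}}\,d\ell=\frac1{\sqrt{2\pi s}}-\frac q2\,e^{q^2s/2}\operatorname{erfc}\big(q\sqrt{s/2}\big).\tag{4.1}$$

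This prior is singular, and it is regular by the Remark. It shows that the constant 2 in Theorem 3 is sharp.

**Proposition 1:** Under Condition A and this prior, the posterior of $\Lambda(t)$ given $\beta$ concentrates at $2\Lambda_\beta(t)$, uniformly in $\beta$, for each $t\le\tau$. In the trial described after Corollary 2, with $-\log 3\in\Theta$, the posterior of $e^\beta$ concentrates at $1/3$.

Next consider the Polya tree likelihood itself. Measure time on the scale on which its centering distribution is standard exponential. Label all subjects so that $0=Y_0\le Y_1\le\dots\le Y_n$, and put $\delta_0=0$ and $R_k=\sum_{j\ge k}\alpha_j$. Equation (3.4) of Huang and Ghosh (2018) is

$$\prod_{k=1}^n\alpha_k^{\delta_k}\,\frac{\Gamma(\sigma_ke^{-(Y_k-Y_{k-1})}+R_k)}{\Gamma(\sigma_k+R_k+\delta_{k-1})},\tag{4.2}$$

where $\sigma_k$ is the sum of the two beta parameters at the $k$th cut.

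**Proposition 2:** Assume Condition A, and form the posterior of $\beta$ from (4.2).

(a) If $\sigma_k/k\to\infty$, it concentrates on the maximizers of (3.3) with $H(t)=t$.

(b) If $\sigma_k=o(\sqrt k)$ and $\mathcal I$ is nonsingular, it satisfies conclusion (b) of Theorem 4.

The proposed weights, of order $k^2$, fall under (a). In the limit they treat the centering distribution as the truth. Small weights at the $n$ data-dependent cuts repair the inference for $\beta$, and changing these finitely many parameters does not affect absolute continuity.

## 5 Discussion

Building the tree from the data does more than simplify the calculation. With small weights it combines absolute continuity, a product likelihood and valid inference for $\beta$. A fixed absolutely continuous product prior ignores the data about the baseline, and a regular singular one counts each failure at least twice.

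Theorem 4 is an existence result. Its factors are not given in elementary form, and we do not propose that prior for data analysis. We have not classified the consistent priors among those that violate (2.3).

The results concern continuous baselines, so failures are never tied. Huang and Ghosh (2018) suggest partly discrete priors for tied data. A natural next question is which of those priors have a product likelihood.

## Appendix

We write $|A|$ for the Lebesgue measure of a set $A$. Convergence in measure is understood on bounded sets.

### A.1 Proof of Theorem 1

The substitution $t_k=X_{\ell_1+\dots+\ell_k}$ in (2.1) gives

$$\int F\,dM_n(R)=\int_{(0,\infty)^n}e^{-\sum R_k\ell_k}\,EF(X_{\ell_1},\dots,X_{\ell_1+\dots+\ell_n})\,d\ell.\tag{A.1}$$

(a) If $X$ is Markov with the stated densities, repeated conditioning in (A.1) gives (2.2).

Conversely, let $\Pi$ be a product prior. The case $n=1$ shows that the law $\mu$ of $X_\xi$ is equivalent to Lebesgue measure, and it provides $u_q(0,\cdot)$. For $n\ge2$, let $K_{n,q}(s,\cdot)$ be the probability measure on $(s,\infty)$ with density proportional to $\varphi_{n,n}(q;s,\cdot)$. It exists for almost every $s$.

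When $R_n=q$, integrating out $t_n$ turns $M_n$ into $M_{n-1}/q$. Therefore $qM_n=M_{n-1}\otimes K_{n,q}$. By (A.1), both sides are Laplace transforms in $(R_1,\dots,R_{n-1})$, and they agree on an open set. So for bounded continuous $F$ and $f$, and almost every $a_1<\dots<a_{n-1}=a$,

$$E\Big[F(X_{a_1},\dots,X_a)\int_0^\infty qe^{-q\ell}f(X_{a+\ell})\,d\ell\Big]=E\big[F(X_{a_1},\dots,X_a)\,K_{n,q}f(X_a)\big].\tag{A.2}$$

Put $\mathcal T_\ell f(s)=E_sf(X_\ell)$. Let $F$ depend only on its last argument, and average (A.2) with $a$ standard exponential. This shows that $K_{n,q}f=\int qe^{-q\ell}\mathcal T_\ell f\,d\ell$ almost everywhere, whatever $n$ is. In particular, the positive densities $u_q$ exist.

A null set is hit by $X_a$ with probability zero for almost every $a$, so we may substitute this identity in (A.2). Take rational $q$ and countable determining families of $F$ and $f$. Uniqueness of Laplace transforms, Fubini's theorem and right-continuity then give, for almost every $a$ and all $\ell$,

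$$E\big[f(X_{a+\ell})\mid (X_y)_{y\le a}\big]=\mathcal T_\ell f(X_a).\tag{A.3}$$

Iterate (A.3) at almost every finite collection of later times. The conditional law of the shifted path is then a function of $X_a$ that does not involve $a$. Averaging over $a$ identifies it as $P_{X_a}$.

(b) For a spacing prior, $K_{2,q}(s,\cdot)$ is the translate by $s$ of a fixed law. By (A.3), for almost every $a$, the increment $X_{a+\ell}-X_a$ is independent of the past and has a law free of $a$. Right-continuity extends this to all $a\ge0$. The converse follows from (2.2).

(c) A monotone path is differentiable almost everywhere, so $X$ is almost surely differentiable at $\xi$. The left derivative is a function of the past, and the right derivative is a function of the shifted path. They are equal, and they are conditionally independent given $X_\xi$. Both therefore equal $v(X_\xi)$ for a nonrandom function $v$ with values in $[0,\infty)$.

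If $X$ has derivative $v$ at $a$, then $\Lambda$ has derivative $1/v$ at $X_a$. This proves the first claim with $h=1/v$. The rest follows because the singular part of a measure is its restriction to the set where its derivative is infinite. ∎

We record two consequences. Since $\mu$ is equivalent to Lebesgue measure, $\Lambda$ is almost surely absolutely continuous on $[0,\tau]$ exactly when $|Z\cap[0,\tau]|=0$. It is almost surely singular exactly when $|Z^c|=0$.

Also, integrate out $t_2$ from $M_3(1,q,p)$, using (A.1) and (2.2). For $p>q$ and almost every $s<t$, this gives

$$u_q(s,t)-u_p(s,t)=(p-q)\int_s^tu_q(s,y)\,u_p(y,t)\,dy.\tag{A.4}$$

### A.2 Two Consequences of Condition A

From here on, $c$ and $C$ denote positive constants. By the uniform law of large numbers, $R/n\to r$ and $R'/n\to r'$ uniformly on $[0,\tau]\times\Theta$. We may therefore work on the event $cn\le R\le Cn$.

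**Lemma 1:** For measurable $F\ge0$,

$$E\,\frac1n\sum_{k=2}^dF\big(t_{k-1},n(t_k-t_{k-1})\big)\le C\int_0^\tau\!\!\int_0^{n(\tau-s)}F(s,z)e^{-cz}\,dz\,ds.$$

With probability tending to one, every gap and $(t_d,\tau]$ have length at most $n^{-2/3}$.

*Proof.* The density of $N$ is bounded above and away from zero on $[0,\tau]$. A gap $(s,t]$ requires an ordered pair of subjects to fail at $s$ and $t$, with no other observed failure between them. Its intensity is thus at most $Cn^2\{1-c(t-s)\}^{n-2}$. Now substitute $z=n(t-s)$.

For the last claim, divide $[0,\tau]$ into equal intervals of length between $n^{-2/3}/4$ and $n^{-2/3}/2$. By a union bound, all of them contain a failure with probability tending to one. ∎

**Lemma 2:** Suppose $\mathcal I$ is nonsingular. If a likelihood $L$ satisfies $\sup_\Theta\|\nabla\log L-\nabla\log PL_n\|=o_P(\sqrt n)$, then its posterior satisfies conclusion (b) of Theorem 4.

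*Proof.* By Andersen and Gill (1982), $\hat\beta$ is consistent, $\log PL_n$ is concave, and $-n^{-1}\nabla^2\log PL_n$ converges uniformly near $\beta_0$ to a continuous function with value $\mathcal I$ at $\beta_0$.

Hence $\log PL_n(\hat\beta+z/\sqrt n)-\log PL_n(\hat\beta)$ converges locally uniformly to $-z^T\mathcal Iz/2$. By concavity and boundedness of $\Theta$, with probability tending to one it is at most $-c\|z\|^2$ whenever $\hat\beta+z/\sqrt n\in\Theta$. Replacing $PL_n$ by $L$ changes it by $o_P(1)\|z\|$, uniformly in $z$. Dominated convergence completes the proof. ∎

### A.3 Proof of Theorem 2

By Theorem 1(c), the hazard on $[0,\tau]$ is $\lambda=h1_A$, where $A=\{\lambda>0\}$ is a random set. We show that $A$ fills $[0,\tau]$ under the posterior.

Let $W(s,t)=|(s,t]\setminus A|/(t-s)$. For every $\beta$, the posterior mean of $W$ on a gap $(s,t]$ is at most

$$\frac{\int We^{-cn\Delta}\,dQ_{s,t}}{\int e^{-Cn\Delta}\,dQ_{s,t}}=\frac{E_s[W(s,t)\lambda(t)e^{-cn\Delta}]}{E_s[\lambda(t)e^{-Cn\Delta}]}.\tag{A.5}$$

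The equality holds for almost every $(s,t)$.

Given $\Lambda$, the variable $X_\xi$ has density $\lambda e^{-\Lambda}$ on $[0,\tau]$. So for almost every $s<\tau$, and $P_s$-almost surely, $s$ is a right density point of $A$. It is also a right Lebesgue point of $\lambda$, with value $h(s)\in(0,\infty)$.

Put $t=s+z/n$. Along almost every path, the integrand in the numerator of (A.5) tends to $0$, and the one in the denominator tends to $h(s)e^{-Ch(s)z}$. Both limits hold in $L^1(dz)$ on bounded intervals. The $L^1$ norms are at most $1/c$ and $1/C$, so the limits pass through $E_s$. Thus (A.5) tends to zero in measure as a function of $(s,z)$.

Fix $\eta>0$, and apply Lemma 1 with $F$ equal to $z$ times the indicator that (A.5) exceeds $\eta$. The gaps with $k\ge2$ on which this happens have total length $o_P(1)$. The first gap and $(t_d,\tau]$ also have length $o_P(1)$. Therefore

$$\sup_\beta E\big[\,|[0,\tau]\setminus A|\bigm|\beta,\text{data}\big]\to0\quad\text{in probability}.$$

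For every $K$,

$$\int_0^t\min(h,K)\,dy-K\,|[0,\tau]\setminus A|\le\Lambda(t)\le H(t),$$

which proves the first assertion.

If $H(\tau)<\infty$, the posterior mean of the mass of $H-\Lambda$ on $[0,\tau]$ tends to zero uniformly in $\beta$. By (3.2), $n^{-1}\nabla\log L_n$ converges uniformly to $E(\delta x)-\int_0^\tau r'\,dH$, which is the gradient of (3.3). So $n^{-1}\log L_n$ converges uniformly to (3.3), up to a term free of $\beta$. The second assertion follows. ∎

### A.4 Proofs of Theorem 3 and Its Corollaries

*Step 1: a bound for one gap.* Fix $0<q_0<p_0$, and put $q=nq_0$, $p=np_0$ and $t=s+z/n$. We claim that

$$\Big\{\frac{u_p(s,t)}{u_q(s,t)}-\Big(\frac{q_0}{p_0}\Big)^2\Big\}^+\to0\quad\text{in measure on }\{(s,z):s\in Z\cap(0,\tau),\ z>0\}.\tag{A.6}$$

Fix $\eta\in(0,1/2)$, and define $\gamma=(1-\eta)^\kappa$ and

$$A_n(s)=q\int_s^{s+\eta z/n}u_q(s,y)\,dy,\qquad B_n(t)=p\int_{t-\eta z/n}^tu_p(y,t)\,dy.$$

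By (2.3), $u_p(y,t)\ge\gamma u_p(s,t)$ on the first range of integration, and $u_q(s,y)\ge\gamma u_q(s,t)$ on the second. The ranges are disjoint. So (A.4) gives, at $(s,t)$,

$$u_q-u_p\ge\gamma(p-q)\Big(\frac{A_nu_p}q+\frac{B_nu_q}p\Big),$$

and hence

$$\frac{u_p}{u_q}\le\frac{1-\gamma B_n(t)(1-q_0/p_0)}{1+\gamma A_n(s)(p_0/q_0-1)}.\tag{A.7}$$

The right side equals $(q_0/p_0)^2$ when $\gamma=A_n=B_n=1$.

For almost every $s\in Z$ we have $X_\ell-s=o(\ell)$, $P_s$-almost surely. Therefore $A_n(s)=P_s(X_{\xi/q}-s\le\eta z/n)\to1$.

To treat $B_n$, let $g$ be the density of $\mu$, and let $\xi'$ be another independent standard exponential variable. The pair $(S,S_n)=(X_\xi,X_{\xi+\xi'/p})$ has density $g(y)\,p\,u_p(y,t)$. For $\epsilon>0$, let

$$G_n=\{S_n-S\le\eta z/n,\ \ g(S)\le(1+\epsilon)g(S_n)\}.$$

The subdensity of $S_n$ on $G_n$ is at most $(1+\epsilon)g(t)B_n(t)$.

Translation is continuous for convergence in measure. Applied along each path, this gives $f(S_n)\to f(S)$ in probability for every real measurable $f$, in particular for $1_Z$ and $\log g$. On $\{S\in Z\}$ we also have $n(S_n-S)\to0$. It follows that $\Pr(S_n\in Z,\,G_n^c)\to0$.

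The law of $S_n$ tends to $\mu$ in total variation, because the law of $\xi+\xi'/p$ tends to that of $\xi$. So the subdensity above tends to $g$ in $L^1(Z)$. Since $\epsilon$ is arbitrary, $(1-B_n)^+\to0$ in measure on $Z$. The shift from $s$ to $t=s+z/n$ does not affect this, because translation of $1_Z$ is locally continuous in $L^1$.

These limits hold for each fixed $z$, hence jointly in $(s,z)$ by Fubini's theorem. Letting $\eta\to0$ in (A.7) proves (A.6).

*Step 2: summation over gaps.* Fix $\theta>0$. The function $r$ is monotone in $t$ and uniformly Lipschitz in $\beta$. We may therefore split $\Theta$ into finitely many sets $\Theta'$, and for each of them split $J$ into finitely many open intervals $J'$ and their end points, so that $r$ has arbitrarily small oscillation on each $J'\times\Theta'$. With probability tending to one, $nr_-\le R\le nr_+$ on such a cell, for constants with $r_+-r_-$ arbitrarily small. In particular we take $r_+<r_-+\theta$.

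For a gap inside $J'$, with increment $\Delta_k=\Lambda(t_k)-\Lambda(t_{k-1})$, and for $\beta\in\Theta'$,

$$E[e^{-n\theta\Delta_k}\mid\beta,\text{data}]\le\min\Big\{1,\frac{u_{n(r_-+\theta)}(t_{k-1},t_k)}{u_{nr_+}(t_{k-1},t_k)}\Big\}.$$

The number of these gaps that start in $Z$ is $nN(J'\cap Z)+o_P(n)$. By (A.6) and Lemma 1, the ratio exceeds $\{r_+/(r_-+\theta)\}^2$ by any fixed amount for only $o_P(n)$ of them.

Multiply over the independent gaps, and then refine the cells. Uniformly in $\beta$, this gives

$$\frac1n\log E[e^{-n\theta\Lambda(J)}\mid\beta,\text{data}]\le-2\int_{J\cap Z}\log\Big\{1+\frac{\theta}{r(t,\beta)}\Big\}N(dt)+o_P(1).$$

The integral is $\theta\Lambda_\beta(J\cap Z)+O(\theta^2)$. By Markov's inequality, the probability in (3.4) is at most $\exp[n\{-\theta\epsilon+O(\theta^2)+o_P(1)\}]$. A small $\theta$ completes the proof. ∎

*Proof of Corollary 1.* If $|Z\cap[0,\tau]|=0$, Theorem 2 shows that consistency requires $\Lambda_0=H$ on $[0,\tau]$.

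Otherwise $\Pi$ is regular. A short interval $J$ around a density point of $Z$ satisfies $2\Lambda_0(J\cap Z)>\Lambda_0(J)$. Then $2\Lambda_\beta(J\cap Z)$ exceeds $\Lambda_0(J)$ by a fixed amount for $\beta$ near $\beta_0$. By (3.4), the posterior of $(\beta,\Lambda(J))$ gives vanishing mass to a neighbourhood of the true value. ∎

*Proof of Corollary 2.* By (3.4), the posterior mean of $\Lambda(J)$ given $\beta$ is at least $2\Lambda_\beta(J)-o_P(1)$, uniformly in $\beta$. The function $R'$ is nonnegative and nonincreasing in $t$. Taking lower sums in (3.2) gives $n^{-1}(\log L_n)'\le U+o_P(1)$, uniformly.

The function $U$ is continuous and nonincreasing, because $\partial\bar x/\partial\beta$ is a variance. If $U(b)<0$, then with probability tending to one $\log L_n$ has slope at most $-cn$ to the right of $b$. This gives the first claim. The second follows from $U(\beta_0)=-E(\delta x)<0$. ∎

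### A.5 Construction for Theorem 4

Here all subordinators start at zero and have no drift. We write $u_q$ for the density of the absolutely continuous part of $\int e^{-q\ell}\Pr(X_\ell\in\cdot)\,d\ell$.

Crossing a spacing by one rare jump within time $\ell$ has weight proportional to $\ell$, which produces a factor $q^{-2}$. We cancel that weight with very small jumps that record the elapsed time. Lévy processes whose smoothness changes with time are classical; see Sato (1999, Section 27).

**Lemma 3:** Let $I=(b/2,b]$. Let $\nu$ be a finite Lévy measure consisting of finitely many atoms and an absolutely continuous measure on $(b,\infty)$. Let $\mathcal Q\subset[1,\infty)$ be finite, and let $\eta,\zeta>0$. One can add to $\nu$ finitely many atoms of total mass at least one, and a positive density on $I$, with total first moment at most $\zeta$, so that for some positive continuous function $\rho$,

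$$\Big|\Big\{s\in I:\max_{q\in\mathcal Q}\Big|\frac{q\,u_q(s)}{\rho(s)}-1\Big|\ge\eta\Big\}\Big|<\eta.\tag{A.8}$$

*Proof.* We choose parameters in the order $M,L,D,\theta,P,w,\epsilon$.

First add a heavy atom very close to zero, and call the result $\nu$ again. This makes its total mass $M$ as large as we wish at an arbitrarily small cost in first moment. The function $\omega(\ell)=(e^{M\ell}-1)/\ell$, with $\omega(0)=M$, is positive and increasing. It satisfies

$$q\int_0^\infty\ell\,\omega(\ell)e^{-(q+M)\ell}\,d\ell=\frac M{q+M}.$$

For $0\le k\le D$ put $a_k=\omega(\min\{L,-\log(1-k/D)\})$, so that $0<a_0\le\dots\le a_D=\omega(L)$. Let $K_\ell$ be binomial with parameters $D$ and $1-e^{-\ell}$. As $D\to\infty$, $Ea_{K_\ell}$ tends boundedly to $\omega(\min\{L,\ell\})$. Taking $M$, $L$ and $D$ large in turn, we obtain

$$\Big|q\int_0^\infty\ell\,e^{-(q+M)\ell}Ea_{K_\ell}\,d\ell-1\Big|<\frac\eta4,\qquad q\in\mathcal Q.\tag{A.9}$$

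For large $P$, choose distinct primes $p_1,\dots,p_D$ in $[P,2P]$. Let $w\le b/2$. Add $D$ types of jumps, each at rate one, with type $i$ uniform on $\{wj/p_i:1\le j\le p_i\}$. Let $W_\ell$ be their sum up to time $\ell$, and let $\mathcal S$ be the set of types that have occurred. The size of $\mathcal S$ has the law of $K_\ell$. Given $\mathcal S$, the variable $W_\ell$ modulo $w$ is uniform on the cyclic subgroup of order $\prod_{i\in\mathcal S}p_i$.

Define a function of period $w$ and mean $a_D$ by

$$\chi(y)=a_0+\sum_{k=1}^D(a_k-a_{k-1})\chi_k(y),\qquad \chi_k(y)=P^{k-1/2}\,1\{\operatorname{frac}(y/w)<P^{1/2-k}\}.$$

If $\#\mathcal S\ge k$, the subgroup has order at least $P^k$. Counting its points in an interval gives $E[\chi_k(s-W_\ell)\mid\mathcal S]=1+O(P^{-1/2})$ for all $s$. If $\#\mathcal S<k$, the order is at most $(2P)^{k-1}$. The same expectation then vanishes outside a fraction $2^DP^{-1/2}$ of each period. Hence, for all $\ell$, and for $s$ outside a periodic set of relative measure at most $D4^DP^{-1/2}$,

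$$E\chi(s-W_\ell)=\{1+O(P^{-1/2})\}\,Ea_{K_\ell}.\tag{A.10}$$

Finally put $\rho(s)=\epsilon e^{\theta s}$, and add the density $f=\rho\chi1_I$. Let $V$ be the compound Poisson process with Lévy measure $\nu$. A path ending in $I$ has no jump larger than $b$, and it has at most one jump from $f$. If it has none from $f$, its end point lies in a countable set. Therefore, for almost every $s\in I$,

$$u_q(s)=\int_0^\infty\ell\,e^{-(q+\|f\|_1)\ell}\,Ef(s-W_\ell-V_\ell)\,d\ell.$$

Let $y_0>0$ be the smallest point of the support of $\nu$. The event $\{V_\ell>0\}$ contributes to $u_q/\rho$ a function whose integral over $I$ is at most $ba_De^{-\theta y_0}$. This bound does not involve $P$, $w$ or $\epsilon$. Choose $\theta$ so large that the contribution to $qu_q/\rho$ is below $\eta/4$ for all $q\in\mathcal Q$, outside a set of measure $\eta/4$.

The event $\{V_\ell=0\}$ contributes to $u_q/\rho$ the amount

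$$\int_0^\infty\ell\,e^{-(q+M+\|f\|_1)\ell}\,E\big[e^{-\theta W_\ell}\chi(s-W_\ell)1_I(s-W_\ell)\big]\,d\ell.\tag{A.11}$$

Choose $P$ so large that the exceptional set in (A.10) meets $I$ in measure less than $\eta/4$, and the error in (A.10) changes (A.9) by less than $\eta/4$. Now $\chi$ has a bound free of $w$. As $w\to0$ and $\epsilon\to0$, we have $W_\ell\to0$ in probability and $\|f\|_1\to0$. So (A.11) differs from $\int\ell e^{-(q+M)\ell}E\chi(s-W_\ell)\,d\ell$ by $o(1)$, uniformly over $s\in I$ with $s\ge b/2+\eta/4$.

Together with (A.9) and (A.10), this proves (A.8). Small $w$ and $\epsilon$ also give the bound on the first moment. ∎

**Lemma 4:** Let $V$ and $W$ be independent compound Poisson subordinators. Suppose $V$ has absolutely continuous jumps and $W$ has finitely many jump sizes. Let $W^j$ be subordinators such that $(W,W^j)$ is independent of $V$ and $E|W^j_\ell-W_\ell|\le\zeta_j\ell$, where $\zeta_j\to0$. For each $q$, the function $u_q$ of $V+W^j$ converges in measure to that of $V+W$.

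*Proof.* Evaluate the processes at the independent time $\ell=\xi/q$. On $\{V_\ell>0\}$, the law of $V_\ell$ given $\ell$ has a density. By continuity of translation in $L^1$, the law of $V_\ell+W^j_\ell$ on this event converges in total variation. Its limit is the absolutely continuous part of the law of $V_\ell+W_\ell$.

On $\{V_\ell=0\}$, we use the fact that $W_\ell$ takes countably many values. For large $j$, all but an arbitrarily small part of the law of $W^j_\ell$ lies in a set of arbitrarily small Lebesgue measure. The density contributed by this event therefore tends to zero in measure. ∎

**Lemma 5:** There is a subordinator whose Lévy measure is infinite, absolutely continuous and of positive density on $(0,\infty)$, with the following property. For a positive function $\rho$ and a set $\mathcal E$ with $|\mathcal E\cap(0,y)|=O(y^4)$,

$$q\,u_q(s)=\rho(s)\{1+O(s^4)\}\quad\text{uniformly for }s\in(0,1]\setminus\mathcal E,\ \ 1\le q\le s^{-2}.\tag{A.12}$$

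Its inverse defines a spacing prior.

*Proof.* For $m\ge0$ put $I_m=(2^{-m-1},2^{-m}]$ and $\eta_m=16^{-m-1}$. Let $\mathcal Q_m$ be a finite grid from $1$ to $4^{m+1}$, with successive ratios at most $1+\eta_m$.

Start from the Lévy density $e^{-y}1\{y>1\}$. At stage $m$, perform two operations. First apply Lemma 3 with $I_m$, $\mathcal Q_m$ and $\eta_m$. Then spread each atom above $2^{-m-1}$ uniformly over a short interval to its right. The resulting measure meets the hypothesis of Lemma 3 at stage $m+1$.

Both operations can be realized by increasing the paths. The first adds independent jumps, and the second adds independent noise to jumps that came from atoms. In each case the mean increase per unit time can be made arbitrarily small.

Consider the process just after the first operation of stage $m$. Its atomic jumps and all later additions are jointly independent of its absolutely continuous jumps. Property (A.8) is preserved under sufficiently small changes in measure. So Lemma 4 gives $\zeta_m>0$ such that (A.8) on $I_m$ survives later additions of total mean at most $\zeta_m$ per unit time.

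Let the $j$th operation have mean increase at most $2^{-j}$ times the minimum of $1$ and all the $\zeta_m$ already fixed. The paths then increase to a subordinator without drift that satisfies (A.8) on every $I_m$. Each atom is eventually spread, and each stage adds mass at least one. Hence the Lévy measure has the stated properties.

The limit is strictly increasing, and $X_\ell$ has a density for every $\ell>0$ (Sato, 1999, Theorem 27.7). For any $y>0$ and small $\ell$, there is positive probability that the jumps below $y$ sum to less than $y$ and exactly one larger jump occurs. Thus $u_q>0$ almost everywhere on $(2y,\infty)$. By Theorem 1, the inverse defines a spacing prior.

Take the version $u_q(s)=\int e^{-q\Delta}dQ_{0,s}$, which is decreasing in $q$. Let $\mathcal E$ be the union of the exceptional sets in (A.8). Interpolating between grid points gives (A.12). ∎

### A.6 Proof of Theorem 4

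Use the prior of Lemma 5, and put $s_k=t_k-t_{k-1}$. The first failure time has density at most $Cn$. Together with Lemma 1, this shows that the expected number of $s_k$ in $\mathcal E\cap(0,n^{-2/3}]$ is $O(n^2n^{-8/3})$. So with probability tending to one, every gap satisfies

$$q\,u_q(s_k)=\rho(s_k)\{1+O(n^{-8/3})\},\qquad 1\le q\le n^{4/3}.$$

Let $v_q=-\partial u_q/\partial q=\int\Delta e^{-q\Delta}dQ$. Convexity in $q$ gives $u_q-u_{q+1}\le v_q\le u_{q-1}-u_q$. Hence $q^2v_q(s_k)=\rho(s_k)\{1+O(1/n)\}$ for $cn\le q\le Cn$.

Let $j_k$ be the number of subjects censored in gap $k$. On that gap, $R$ lies between $R_k^-=R(t_k,\beta)$ and $R_k^+=R_k^-+O(j_k)$, and $R'=R'(t_k,\beta)+O(j_k)$. By (3.1),

$$\frac{v_{R_k^+}(s_k)}{u_{R_k^-}(s_k)}\le E[\Delta_k\mid\beta,\text{data}]\le\frac{v_{R_k^-}(s_k)}{u_{R_k^+}(s_k)}.\tag{A.13}$$

It follows that

$$E[\Delta_k\mid\beta,\text{data}]=\frac1{R(t_k,\beta)}\Big\{1+O\Big(\frac{1+j_k}n\Big)\Big\}.\tag{A.14}$$

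Gap $k$ therefore contributes $R'(t_k,\beta)/R(t_k,\beta)+O\{(1+j_k)/n\}$ to the expectation in (3.2). The main terms are those of the partial likelihood score, and the errors sum to $O(1)$.

It remains to bound $V=\int_{t_d}^\tau R\,d\Lambda$. Under $P_{t_d}$, a jump larger than $\tau$ occurs before time $1/n$ with probability at least $c/n$. On that event $V\le C$. Thus $E_{t_d}e^{-V}\ge c/n$, and Jensen's inequality gives

$$E[V\mid\beta,\text{data}]\le\log E[e^V\mid\beta,\text{data}]=-\log E_{t_d}e^{-V}=O(\log n).\tag{A.15}$$

Since $\|R'\|\le CR$, this proves (a). Lemma 2 then gives (b).

For (c), by (A.14) and (A.15) the posterior mean of $\Lambda(t)$ given $\beta$ is

$$\sum_{t_k\le t}\frac1{R(t_k,\beta)}+O\Big(\frac{\log n}{n}\Big).$$

This converges to $\Lambda_\beta(t)$, uniformly in $\beta$. Since $\Delta^2e^{-q\Delta}\le Cq^{-2}e^{-q\Delta/2}$, each $\Delta_k$ has posterior second moment $O(n^{-2})$. By independence, the sum over gaps ending by time $t$ has variance $O(1/n)$. The rest of $\Lambda(t)$ has mean $O(n^{-1}\log n)$. Part (b) and the continuity of $\Lambda_\beta(t)$ in $\beta$ now give (c). ∎

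### A.7 Proofs of Propositions 1 and 2

*Proposition 1.* In (4.1), the factor $e^{-\ell^2/(2s)}$ decreases in $\ell$. Comparison with a gamma density of shape 2 gives $v_q/u_q\le2/q$. Rescaling $\ell$ shows that $q^2u_q$ increases in $q$. So (A.13) gives

$$E[\Delta_k\mid\beta,\text{data}]\le\frac2{R_k^-}\Big(\frac{R_k^+}{R_k^-}\Big)^2=\frac2{R(t_k,\beta)}\{1+O(j_k/n)\}.$$

The bound (A.15) also applies to this prior. Hence the posterior mean of $\Lambda(J)$ is at most $2\Lambda_\beta(J)+o_P(1)$, uniformly in $\beta$. Combined with (3.4), this gives convergence to $2\Lambda_\beta(J)$ in posterior mean absolute error.

In the trial, (3.2) then gives $n^{-1}(\log L_n)'\to U$ uniformly. The function $U$ is strictly decreasing and vanishes at $-\log3$. ∎

*Proposition 2.* Put $s_k=Y_k-Y_{k-1}$. The gamma ratio in (4.2) equals one when $s_k=0$ and $\delta_{k-1}=0$. For every other $k$, the sum $R_k$ includes all subjects censored at $\tau$, so $R_k\ge cn$ with probability tending to one.

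The digamma function satisfies $\psi(y+1)-\psi(y)=1/y$ and $\psi'(y)=\{1+O(1/y)\}/y$. Also, $\max_ks_k\to0$ in probability. The score of (4.2) is therefore

$$\sum_k\delta_kx_k-\sum_k\nabla R_k\,\frac{\delta_{k-1}+\sigma_ks_k\{1+o_P(1)\}}{\sigma_k+R_k},$$

with the error uniform in $k$ and $\beta$.

(a) For $k\ge\epsilon n$ we have $R_k/\sigma_k\to0$ uniformly. The terms of the second sum with $k<\epsilon n$ contribute at most $C\epsilon n$ with probability tending to one. Since $\sum_k s_k\nabla R_k=\int_0^\tau R'\,dt$, the score divided by $n$ converges uniformly to $E(\delta x)-\int_0^\tau r'\,dt$. We conclude as in Theorem 2.

(b) Here $\max_{k\le n}\sigma_k=o(\sqrt n)$. The terms involving $s_k$ sum to $O_P(\max_k\sigma_k)$. When $\delta_{k-1}=1$,

$$\frac{\nabla R_k}{\sigma_k+R_k}=\frac{\nabla R_{k-1}}{R_{k-1}}+O\Big(\frac{1+\sigma_k}n\Big).$$

The last observation is censored with probability tending to one. Thus the score differs from the partial likelihood score by $o_P(\sqrt n)$, uniformly in $\beta$, and Lemma 2 applies. ∎
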